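# Correspondence-Free Relative Pose from Logarithmically Many Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

The correspondence-free relative pose problem asks for the motion between two calibrated cameras, given two unordered images of $N$ unknown 3D points. When the 3D points are known, fourteen image moments generically determine a camera pose, however large $N$ is. We ask how many numbers must be kept from an image when the points are unknown.

For exact recovery, no fixed number is enough. Even with the second image given in full, $N+5$ averages of analytic features are needed to leave finitely many poses, and $N+5$ monomials achieve this.

For recovery within an error $\varepsilon$, the answer is $\Theta(\log(1/\varepsilon))$, uniformly in $N$, on well-conditioned scenes whose epipoles lie outside the field of view. Explicit stereographic moments attain this length, and no continuous descriptor improves on it by more than a constant factor. Keeping all polynomial moments up to a given order costs $\Omega(\log^2(1/\varepsilon))$ numbers.

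## 1. Introduction

Two unordered images of one 3D point set constrain the motion between the cameras that took them [2, 3, 4]. The absolute version of this problem, in which the 3D points are known, is blind perspective-$n$-point. Bhattacharjee, Campbell and Shome [1] recently proved that there the image can be replaced by fourteen numbers: for almost every model of at least twenty points, its moments through order four determine the pose. They name relative pose as a possible extension.

Such an extension would let each camera compress its image once, without seeing the other image. For orthographic cameras this is classical. Two views share a linear image coordinate, so their moments obey exact relations that involve only the motion [6].

Perspective views share the angle of the epipolar plane instead. This angle is singular at the unknown epipole, and methods that use it return to the image data for every candidate pose. We ask how far a perspective image can be compressed before the pose is known. We know of no earlier result on this question.

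**Contributions.** We show that exact recovery from feature averages needs a number of features linear in $N$ (Theorem 3), and that additional views do not remove the obstruction (Corollary 1). We introduce $12K+5$ stereographic moments that determine the pose up to an error exponentially small in $K$ (Theorem 2). The conditioning assumption behind this bound holds for almost every scene and persists for nearby scenes of any size (Theorem 1). Finally, we prove a matching lower bound for every continuous descriptor, including every continuous learned encoder (Theorem 4).

| Task | Numbers kept from an image |
|---|---|
| Absolute pose, exactly, with a known model | at most $14$ [1] |
| Relative pose up to finitely many solutions, from analytic feature averages and the full second image | exactly $N+5$ |
| Relative pose within $\varepsilon$, from the best continuous descriptor | $\Theta(\log(1/\varepsilon))$ |
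| Relative pose within $\varepsilon$, from all moments up to a given order | $\Omega(\log^2(1/\varepsilon))$ |

## 2. Related work

**Relative pose without correspondences.** Dellaert et al. [3] sample matchings within expectation–maximization, and Makadia et al. [4] let all pairs of image features vote for a motion. Würfl et al. [5] compare transmission images along epipolar lines. Closest to our setting, Quan and Dai [2] equate averages of functions of the epipolar plane normal. Our residual (1) is an instance of their equations. Their features depend on the candidate pose, so the points must be retained, and they give no identifiability theorem. We prove one and remove the dependence on the points.

**Moments in tomography.** Goncharov [6] and Basu and Bresler [7] recover unknown directions of parallel projections from moments. Lehmann et al. [8] estimate the affine fundamental matrix without correspondences by Fourier methods. These methods rely on parallel rays. Lemma A4 shows that no fixed finite family of analytic features obeys comparable linear relations for generic perspective cameras.

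**Descriptors of sets.** Feature averages of length linear in $N$ can encode an entire point set [9], and some set functions cannot be approximated with shorter ones [10]. These results leave open whether a particular geometric quantity needs the entire set. The use of the Borsuk–Ulam theorem against continuous encoders goes back at least to DeVore, Howard and Micchelli [11], and appears for sets in [10]. Our part is the family of scenes to which it applies. Our upper bound follows the idea of multipole expansions [12], and the dimension count in Lemma A1 follows [1].

## 3. Problem statement

**Cameras & pose.** Both cameras are calibrated and have the field of view $D=\{u\in\mathbb R^2:|u|<\tan\beta\}$, where $0<\beta<\pi/2$. For $u=(x,y)$ we write $\tilde u=(x,y,1)$. Scale is unobservable, so we place the camera centers at $0$ and $e_1=(1,0,0)$. The line through them is the baseline. A pose is a pair $\xi=(R_1,R_2)\in\mathrm{SO}(3)^2$, under which the ray of $u$ in camera $v$ has direction $R_v\tilde u$.

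Let $S_\pi$ be the half-turn about the baseline. Let $\mathcal G$ consist of the pairs $(S,S)$ and $(S,S_\pi S)$ with $S\in\mathrm{SO}(3)$ and $Se_1=\pm e_1$. Poses related by left multiplication by $\mathcal G$ have the same essential matrix up to sign, and we identify them [13]. This leaves five degrees of freedom, with the distance
$$\operatorname{dist}(\xi,\xi')=\min_{g\in\mathcal G}\|g\xi-\xi'\|_F .$$

**Scenes & images.** A scene is a multiset of $N$ points that lie in front of both cameras and project into $D$. An instance $(U,U',\xi^\star)$ consists of its two unordered images and the true pose. We write $\langle f\rangle_U$ for the average of $f$ over $U$, and $W_1$ for the 1-Wasserstein distance between empirical distributions.

**Descriptors.** A descriptor of length $d$ is a continuous permutation-invariant map $\sigma:D^N\to\mathbb R^d$. It sees one image and nothing else. A feature average $\sigma(U)=\langle\phi\rangle_U$ is a special case.

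**Task.** We seek the least length from which $\xi^\star$ can be recovered. The accuracy guarantee compresses both images. The two-view lower bounds hold even if the decoder is arbitrary and receives all of $U'$.

## 4. Epipolar moment matching

Fix $\alpha\in(\beta,\pi/2)$. Let $\mathcal P$ be the compact set of poses at which the baseline makes an angle of at least $\alpha$ with both optical axes. At these poses the epipoles lie outside the field of view. Unspecified constants depend only on $\alpha$ and $\beta$.

### 4.1. Preliminaries

**Epipolar moments.** For a direction $Y$ not parallel to the baseline, put
$$w(Y)=\frac{Y_3+\mathrm iY_2}{Y_3-\mathrm iY_2},\qquad w_R(u)=w(R\tilde u).$$
Then $w=e^{2\mathrm i\varphi}$, where $\varphi$ is the angle of the epipolar plane. The two rays of a scene point have the same $w$, so the residual
$$r(\xi)=\Big(\langle w_{R_1}^k\rangle_U-\langle w_{R_2}^k\rangle_{U'}\Big)_{k=1,2,3}\in\mathbb C^3\tag{1}$$
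vanishes at the true pose. Its norm is invariant under $\mathcal G$.

**Definition 1 (Separation).** An instance with $\xi^\star\in\mathcal P$ is *$\gamma$-separated* if $\|r(\xi)\|\ge\gamma\operatorname{dist}(\xi,\xi^\star)$ for all $\xi\in\mathcal P$.

**Stereographic moments.** The functions in (1) depend on the pose. The following features do not.

**Definition 2 (Stereographic moments).** For $u=(x,y)$, let
$$z=\frac{x+\mathrm iy}{1+\sqrt{1+x^2+y^2}},\qquad \lambda=\frac1{1+|z|^2}.$$
The stereographic moments with cutoff $K\ge3$ are the averages $\langle\lambda^jz^m\rangle_U$ for $0\le j\le5$ and $0\le m\le K$. Apart from the constant, they are $12K+5$ real numbers.

The radial degree stays at five as $K$ grows. The denominator of $w_R$ vanishes on a complex line tangent to the absolute conic, and it therefore factors in $z$ and $\bar z$. Partial fractions then turn the double power series of $w_R^k$ into single series (Lemma A3).

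### 4.2. Relative pose estimation

**Step 1: Compression.** Each camera computes its stereographic moments, in time $O(NK)$.

**Step 2: Residual evaluation.** We replace each $w_R^k$ in (1) by its truncated expansion from Lemma A3. The resulting $\hat r(\xi)$ is a function of the two descriptors and costs $O(K)$ operations per pose.

**Step 3: Matching.** We return a minimizer $\hat\xi$ of $\|\hat r\|$ over $\mathcal P$.

### 4.3. Uniqueness and accuracy

**Uniqueness.** The residual gives six real equations in five unknowns. Generically they have one solution, with a separation constant that survives when the scene is sampled more densely.

**Theorem 1 (Generic separation).** *Fix $\xi^\star\in\mathcal P$ and $N\ge11$. For almost every scene of $N$ points there are $\gamma,\eta_0>0$ with the following property. Every instance, of any size and with pose in $\mathcal P$, whose images are within $W_1$-distance $\eta_0$ of the images of that scene is $\gamma$-separated.*

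**Accuracy.** Put $\rho=\tan(\beta/2)/\tan(\alpha/2)<1$. For example, a $60^\circ$ field of view and $\alpha=75^\circ$ give $\rho<0.35$.

**Theorem 2 (Accuracy of stereographic moments).** *Let $(U,U',\xi^\star)$ be $\gamma$-separated. Compute the moments from any point sets in $D$ within $W_1$-distance $\eta\ge0$ of $U$ and $U'$. Then*
$$\operatorname{dist}(\hat\xi,\xi^\star)\le\frac C\gamma\big(K^2\rho^K+\eta\big).$$

The bound does not involve $N$, and raising the cutoff does not amplify the image error $\eta$.

## 5. Limits of short descriptors

**Exact recovery.** The truncation error cannot be removed by a better choice of analytic features. Call a pose *compatible* with an instance if some scene of $N$ points gives, at that pose, the same $\langle\phi\rangle_U$ and the same $U'$. The next theorem places no restriction on the epipoles.

**Theorem 3 (Exact threshold).**

*(a) Let $\phi:D\to\mathbb R^d$ be real analytic, with $d\le N+4$. For almost every pose $\xi^\star$ and almost every scene of $N$ points, the compatible poses contain a manifold through $\xi^\star$ of dimension $\min\{5,N+5-d\}$.*

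*(b) For $N\ge5$ there are $N+5$ monomials such that, for almost every pose and scene, only finitely many poses are compatible.*

In particular, once $N\ge14$, the fourteen moments of [1] are generically compatible with every relative pose near the true one. The same happens with more views.

**Corollary 1 (Many views).** *Give each of $V\ge2$ cameras an analytic feature map, with total length at most $N$. For almost every placement of the cameras and almost every scene of $N$ points visible to all of them, every sufficiently close placement produces the same feature averages from some scene of $N$ points.*

**Approximate recovery.** The last theorem allows nonlinear descriptors and uses only well-conditioned instances.

**Theorem 4 (Lower bound for every continuous descriptor).** *There are $\gamma_0,C>0$ such that the following hold.*

*(a) For every $d\ge1$, every $N\ge e^{Cd}$ and every descriptor $\sigma:D^N\to\mathbb R^d$, there are $\gamma_0$-separated instances $(U^+,U',\xi^+)$ and $(U^-,U',\xi^-)$ with*
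$$\sigma(U^+)=\sigma(U^-),\qquad\operatorname{dist}(\xi^+,\xi^-)\ge e^{-Cd}.$$

*(b) If $\sigma$ lists all polynomial moments through order $q\ge1$ and $N$ is large enough, the same holds with $e^{-Cq}$ in place of $e^{-Cd}$.*

Any decoder errs by at least half this distance on one of the two instances. Together with Theorem 2, this determines the optimal length.

**Corollary 2 (Optimal length).** *Fix $\gamma\in(0,\gamma_0]$. As $\varepsilon\to0$, the least descriptor length that suffices, for every $N$, to recover all $\gamma$-separated instances within $\varepsilon$ is $\Theta(\log(1/\varepsilon))$. The polynomial moments through a given order need $\Omega(\log^2(1/\varepsilon))$ numbers.*

## 6. Conclusion

A known 3D model is what allows a fixed number of perspective moments to determine a pose exactly. Without one, the exact count for analytic feature averages grows with the scene. Each additional digit of accuracy nevertheless costs only a constant number of stereographic moments, and this rate is optimal among continuous descriptors.

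**Limitations.** The results are theoretical, and we report no experiments. We do not analyze the nonconvex minimization in Step 3. The constants in the exponents of Theorems 2 and 4 do not match. Outliers and occlusion enter only through $\eta$.

**Future work.** The optimal length is open when an epipole lies inside the image. For exact recovery of separated instances by nonlinear descriptors, Theorem 4 gives only $d\ge c\log N$, against the $2N$ numbers that encode the whole image.

---

# Supplementary Material

## A. Method details and proofs

### A.1. Proof of Theorem 1

**Coordinates.** Write a competing pose as $\xi=(Q_1R_1^\star,Q_2R_2^\star)$. The residual is the average over the scene of
$$\Phi_\xi(X)=(w_1^k-w_2^k)_{k=1,2,3},\qquad w_1=w(Q_1X),\quad w_2=w(Q_2(X-e_1)).$$
Near $\xi^\star$ we use the chart $\xi(\omega)$, $\omega\in\mathbb R^5$, given by $Q_1=\exp[(0,\omega_2,\omega_3)]_\times$ and $Q_2=\exp[(\omega_1,\omega_4,\omega_5)]_\times$. It is transverse to the orbit of $\mathcal G$.

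An infinitesimal rotation $o$ changes the epipolar angle of $Y$ by $-o_1+Y_1(o_2Y_2+o_3Y_3)/(Y_2^2+Y_3^2)$. Hence, at $\omega=0$,
$$\partial_\omega\Phi(X)=a(X)J(X)^\top,\qquad a=(2\mathrm ik\,w(X)^k)_{k=1,2,3},\tag{A1}$$
$$J=\frac{\big(X_2^2+X_3^2,\ X_1X_2,\ X_1X_3,\ (1-X_1)X_2,\ (1-X_1)X_3\big)}{X_2^2+X_3^2}.$$
The five entries of $J$ are linearly independent rational functions, and so are the six real components of $a$.

Formula (1) also defines the residual of any pair of probability measures on $\bar D$. We state the next lemma in a form that Appendix A.4 can reuse. Let $\Pi$ be the plane $X_1=1$.

**Lemma A1 (No second pose).** *Let $\Sigma$ be a nonempty open subset of $\mathbb R^3$ or of $\Pi$ that is visible at $\xi^\star\in\mathcal P$. Let $r_0$ be a real multiple of the residual of a fixed pair of measures, and let $N\ge11$. For almost every $(X_j)\in\Sigma^N$, we have $r_0(\xi)+\sum_j\Phi_\xi(X_j)\ne0$ at every $\xi\in\mathcal P$ with $\operatorname{dist}(\xi,\xi^\star)>0$.*

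*Proof.* For $\kappa\in\mathbb C^3$, put $f_\kappa(w)=\operatorname{Re}\sum_k\bar\kappa_kw^k$. Call $\kappa$ *trivial* at $\xi$ if $f_\kappa(w_1)-f_\kappa(w_2)$ is constant on $\Sigma$. This function is rational, so it is then constant on $\Pi$.

*Step 1. Trivial vectors.* Suppose that $\kappa\ne0$ is trivial. The function $w_2$ is constant along each line of $\Pi$ through $e_1$. Since $f_\kappa$ is finite-to-one on the unit circle, so is $w_1$. By homogeneity, $w_1$ is constant on each plane through the baseline. Its level sets are the planes containing the axis $\mathbb RQ_1^\top e_1$, so $Q_1e_1=\pm e_1$. Using $\mathcal G$, we take $Q_1=I$.

On $\Pi$, with $\zeta=X_3+\mathrm iX_2$, we then have
$$w_1=\zeta/\bar\zeta,\qquad w_2=\frac{b\zeta+b'\bar\zeta}{\bar b\bar\zeta+\bar b'\zeta},\qquad (b,b')\ne(0,0).$$
Treat $\zeta$ and $\bar\zeta$ as independent variables and $f_\kappa$ as a Laurent polynomial. The function $f_\kappa(w_1)$ has a pole along $\bar\zeta=0$, and $f_\kappa(w_2)$ can share it only if $b=0$ or $b'=0$. The lower right $2\times2$ block of $Q_2$ is then a similarity, which forces $Q_2e_1=\pm e_1$.

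Thus only $\kappa=0$ is trivial, except on the one-dimensional family $Q_1=I$, $Q_2e_1=\pm e_1$. On this family there are three cases, with $|\nu|=1$.

- If $w_2=w_1$, then $Q_2\in\{I,S_\pi\}$ and $\operatorname{dist}(\xi,\xi^\star)=0$.
- If $w_2=\nu w_1$ with $\nu\ne1$, no nonzero $(\kappa_1,0,0)$ is trivial.
- If $w_2=\nu\bar w_1$, triviality means $\bar\kappa_k=\bar\nu^k\kappa_k$ for each $k$.

In the last two cases the trivial vectors form a space of real dimension at most four.

*Step 2. Rank in the points.* Let $n=\dim\Sigma$, and consider poses with $\operatorname{dist}(\xi,\xi^\star)>0$. Suppose that the derivative of $\sum_j\Phi_\xi(X_j)$ in the points has rank below six at a pose outside the family, or below two at a pose in it. By Step 1, some nontrivial unit vector $\kappa$ annihilates this derivative. Every $X_j$ is then a critical point of a nonconstant rational function, so it lies in a set of dimension at most $n-1$.

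These conditions are semialgebraic, with five parameters for $\xi$ and five for $\kappa$. The union of a semialgebraic family has dimension at most the number of parameters plus the largest dimension of a member [14]. The configurations in question therefore lie in a semialgebraic set of dimension at most $10+(n-1)N<nN$. We discard its closure, which is null.

*Step 3. Zeros.* For the remaining configurations, the implicit function theorem places the zeros $(\xi,(X_j))$ in countably many manifolds of dimension $5+nN-6$ or $1+nN-2$. Their projections to $\Sigma^N$ are null. ∎

**Lemma A2 (Separation is stable).** *Let $\mu,\mu'$ be probability measures on $\bar D$. Suppose that their residual vanishes in $\mathcal P$ exactly on the orbit of $\xi^\star$, and that its derivative at $\xi^\star$ has rank five. Then there are $\gamma,\eta_0>0$ such that every instance with pose in $\mathcal P$ and $W_1(U,\mu),W_1(U',\mu')\le\eta_0$ is $\gamma$-separated.*

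*Proof.* Near $\mathcal P$, the functions $w_R^k$ and their derivatives in $R$ are uniformly Lipschitz in $u$. The residual $r$ of the instance is therefore within $C\eta_0$ of that of $(\mu,\mu')$ in the $C^1$ norm.

Let $s>0$ be the least singular value of the given derivative. Choose an open ball $B$ about $\omega=0$, and then $\eta_0$, so small that $\partial_\omega r$ stays within $s/2$ of that derivative on $B$. Integration along segments gives
$$\|r(\xi(\omega))-r(\xi(\omega'))\|\ge\tfrac s2|\omega-\omega'|\qquad(\omega,\omega'\in B).\tag{A2}$$

On the compact set $\mathcal P\setminus\mathcal G\xi(B)$, the norm $\|r\|$ has a uniform positive lower bound once $\eta_0$ is small. The true pose of the instance is thus equivalent to some $\xi(\omega')$ with $\omega'\in B$. Separation on $\mathcal G\xi(B)$ follows from (A2), because the chart is Lipschitz. Elsewhere it follows because $\operatorname{dist}$ is bounded. ∎

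*Proof of Theorem 1.* For five generic points, the vectors $a(X_j)\in\mathbb R^6$ are independent, and so are the vectors $J(X_j)$. Repeat these points to obtain $N$ points. By (A1), the derivative of the residual then has rank five. Some $5\times5$ minor is therefore a nonzero rational function of the scene, and the rank is five almost everywhere. Lemma A1 with $r_0=0$ and Lemma A2 complete the proof. ∎

### A.2. Proof of Theorem 2

**Lemma A3 (Expansion of the epipolar phase).** *Let $R$ be either rotation of a pose in $\mathcal P$, and let $1\le k\le3\le K$. There is a linear combination $p_{R,k}$ of the functions $\lambda^jz^m$ and $\lambda^j\bar z^m$, with $0\le j\le5$ and $0\le m\le K$, such that*
$$\sup_D|w_R^k-p_{R,k}|\le CK^2\rho^K .$$
*Its coefficients are explicit and continuous in $R$.*

*Proof. Step 1. Factorization.* The vector $\tilde u$ is a positive multiple of $(z+\bar z,\,-\mathrm i(z-\bar z),\,1-z\bar z)$. The numerator of $w_R$ is $n\cdot\tilde u$, where $n=R^\top(0,\mathrm i,1)^\top$. We have $n\cdot n=0$, and $n_3\ne0$ because the optical axis is not the baseline.

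Put $b=(n_1-\mathrm in_2)/n_3$. Then $(n_1+\mathrm in_2)/n_3=-1/b$, so $n\cdot\tilde u$ is a positive multiple of $n_3(1+bz)(1-\bar z/b)$. Hence
$$w_R=\frac{n_3}{\bar n_3}\,\frac{(1+bz)(1-\bar z/b)}{PQ},\qquad P=1-z/\bar b,\quad Q=1+\bar b\bar z .$$
The zeros $z=\bar b$ and $z=-1/b$ are the two directions of the baseline. A ray at angle $\vartheta$ to the optical axis has $|z|=\tan(\vartheta/2)$. Both $|b|$ and $1/|b|$ are therefore at most $\cot(\alpha/2)$, and $|bz|,|z/b|\le\rho$ on $D$.

*Step 2. Partial fractions.* Since $P+Q-PQ=1+|z|^2$, we have
$$\frac1{PQ}=\lambda\Big(\frac1P+\frac1Q-1\Big).$$
Apply this identity repeatedly to $(PQ)^{-k}$. Each application contributes a factor $\lambda$ and lowers one or both exponents by one. One exponent reaches zero after at least $k$ and at most $2k-1$ applications. So $(PQ)^{-k}$ is a fixed combination of the terms $\lambda^jP^{-i}$ and $\lambda^jQ^{-i}$, with $0\le i\le k\le j\le5$.

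*Step 3. Truncation.* Truncate the power series of $P^{-i}$ in $z$ and of $Q^{-i}$ in $\bar z$ after degree $K-3$. The tails are at most $CK^2\rho^K$. Now multiply by the $k$th power of the numerator, which is bounded and has degree $k$ in each of $z$ and $\bar z$.

Every resulting term is a multiple of $\lambda^jz^m\bar z^{m'}$, with $m,m'\le K$ and $l=\min\{m,m'\}\le k\le j$. Because $\lambda^j|z|^{2l}=\lambda^{j-l}(1-\lambda)^l$, each term lies in the stated span. ∎

*Proof of Theorem 2.* Lemma A3 and the Lipschitz continuity of $w_R^k$ give $\|\hat r-r\|\le\Delta=C(K^2\rho^K+\eta)$ on $\mathcal P$. Hence
$$\gamma\operatorname{dist}(\hat\xi,\xi^\star)\le\|r(\hat\xi)\|\le\|\hat r(\hat\xi)\|+\Delta\le\|\hat r(\xi^\star)\|+\Delta\le2\Delta.\qquad∎$$

### A.3. Proof of Theorem 3

A feature is insensitive to the unknown depths only if it is constant along the lines through the epipole. A finite-dimensional space contains such features for very few epipoles.

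**Lemma A4 (Features constant on a pencil).** *Let $F$ be a finite-dimensional space of analytic functions on a connected open set $W\subset\mathbb R^n$, $n\ge2$. Call $e\in\mathbb R^n$ exceptional if $(u-e)\cdot\nabla f\equiv0$ for some nonconstant $f\in F$. Every line that meets $W$ contains at most $\dim F$ exceptional points. In particular, the exceptional set is null.*

*Proof.* Choose affine coordinates $(x,y)\in\mathbb R\times\mathbb R^{n-1}$ in which the line is $y=0$. Let $(a_i,0)$ be finitely many distinct exceptional points, with functions $f_i$. Along a segment of the line in $W$ that avoids these points, expand $f_i=\sum_kf_{ik}$ in terms homogeneous of degree $k$ in $y$. The equation becomes $(x-a_i)\partial_xf_{ik}+kf_{ik}=0$, so
$$f_{ik}=P_{ik}(y)\,(x-a_i)^{-k}$$
for homogeneous polynomials $P_{ik}$.

Suppose that $\sum_ic_if_i=0$. The poles $a_i$ are distinct, so $c_iP_{ik}=0$ for every $i$ and every $k\ge1$. Since $f_i$ is nonconstant, some $P_{ik}$ with $k\ge1$ is nonzero, and $c_i=0$. The $f_i$ are thus linearly independent, which proves the first claim.

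The exceptional set is closed, being the locus where a linear map depending affinely on $e$ loses rank. Integration in polar coordinates about a point of $W$ shows that it is null. ∎

*Proof of Theorem 3.* Describe the scene by its second image and its depths, as $X_j=e_1+t_jR_2\tilde u_j'$. For fixed $U'$, put $G(\xi,t)=\sum_j\phi(u_j)$, where $u_j$ is the first image of $X_j$. For almost every pose the first epipole $e$ is a finite point, and then $\partial u_j/\partial t_j$ is a nonzero multiple of $u_j-e$.

*Part (a).* Discarding redundant components only lowers $d$, so we assume that the components of $\phi$ are independent modulo constants. By Lemma A4, for almost every pose the components of $(u-e)\cdot\nabla\phi$ are linearly independent. The values of this vector function therefore span $\mathbb R^d$. Up to nonzero factors, its values at $u_1,\dots,u_N$ are the columns of $\partial_tG$. By analyticity, $\partial_tG$ has rank $\min\{N,d\}$ for almost every scene.

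If $d\le N$, the implicit function theorem gives, at every nearby pose, depths that preserve $G$. Visibility is an open condition, so all these poses are compatible.

If $d>N$, then $\partial_tG$ is injective. By analyticity, the rank of $\partial_{(\xi,t)}G$ is locally constant outside a null set of instances. The level set of $G$ is then locally a manifold of dimension at least $N+5-d$. Its projection to the poses is an immersion, because $\partial_tG$ is injective.

*Part (b).* Take an instance with a finite epipole, distinct points $u_j\ne e$, and five independent vectors $J(X_j)$. A tangent vector in $(\xi,t)$ that fixes every $u_j$ must preserve the equality of epipolar angles. Its pose part therefore satisfies $J(X_j)\cdot\omega=0$ for all $j$. So $\omega=0$, and the depth part then vanishes too. Thus $(\xi,t)\mapsto(u_j)$ is an immersion.

The power sums $\sum_j(x_j+\mathrm iy_j)^k$, $1\le k\le N$, have an invertible Vandermonde Jacobian. Hence some $N+5$ monomials of degree at most $N$ make $\partial_{(\xi,t)}G$ invertible at this instance. The determinant is a rational function on the connected manifold $\mathrm{SO}(3)^2\times\mathbb R^{3N}$, so it is nonzero almost everywhere.

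The pose enters $G$ only through $(R_1^\top R_2,R_1^\top e_1)\in\mathrm{SO}(3)\times S^2$. In these variables, $(\xi,t,U')\mapsto(G,U')$ is a semialgebraic map between manifolds of dimension $3N+5$, and it is a local diffeomorphism almost everywhere. Its critical values are null by Sard's theorem, and so is their preimage. Almost every instance therefore lies in a discrete semialgebraic fiber, which is finite. ∎

*Proof of Corollary 1.* Assume again that each feature map is independent modulo constants. Pull all features back to $\mathbb R^3$, and add the cameras one at a time. The features of the earlier cameras span a finite-dimensional space $F$ on their common visible region, which is convex.

Suppose that a nonzero combination of the new features agrees on an open set, up to a constant, with some $f\in F$. Then $f$ is nonconstant and satisfies $(X-c)\cdot\nabla f\equiv0$, where $c$ is the new center. By Lemma A4, this happens only for a null set of centers.

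For almost every placement, all pulled-back features are thus independent modulo constants. The partial derivatives of the combined feature map then span its target, whose dimension is at most $N$. By analyticity, the derivative of the averages in the scene is surjective for almost every scene. The implicit function theorem gives the claim. ∎

### A.4. Proof of Theorem 4

**Outline of the proof.** We construct first images indexed by polynomials $p$. Seen from an epipole with parameter $t$, the image indexed by $p$ has its epipolar angles shifted in proportion to $p(t/t_0)$ (Lemma A6). A small roll of the second camera explains the same shift (Lemma A7). The Borsuk–Ulam theorem gives polynomials $p$ and $-p$ with equal descriptors. We choose the epipole afterwards, where $|p|$ is largest. All instances stay close to one reference scene (Lemma A5), so they share a separation constant.

**Reference scene.** Put $h=\min\{1,\tan\beta\}/3$ and $\xi_0=(I,I)$. At this pose, image points $(x,y)$ and $(x',y)$ with $x>x'$ are the projections of $X=(x,y,1)/(x-x')$.

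Let $T_0$ be smooth and even, with $0\le T_0\le\frac12$ and compact support in $\{\frac14<|y|<\frac12\}$. We use two kinds of scene points.

- The *sheet* is the distribution of points with images $h(1+s,y)$ and $h(T_0(y),y)$, for $(s,y)$ uniform on $[0,1]\times[-1,1]$.
- An *anchor* is a point with images $h(1+s,y)$ and $h(0,y)$, where $0<s<1$ and $|y|<1$. The anchors form an open subset of $\Pi$.

**Lemma A5 (A separated reference scene).** *There are a profile $T_0$, a weight $\theta\in(0,\frac14]$ and eleven anchors with the following property. Give the sheet mass $1-\theta$ and each anchor mass $\theta/11$. Then the two images $\mu,\mu'$ of this scene satisfy the hypotheses of Lemma A2 at $\xi_0$.*

*Proof.* With $\varphi=\arctan(hy)$, put
$$A(f)=\int_{-1}^1f(y)\,(e^{2\mathrm ik\varphi})_{k=1,2,3}\,\frac{dy}{1+h^2y^2}.$$
Average (A1) over $s$. This shows that the sheet gives a derivative of rank five exactly when $A(1),A(y^2),A(T_0),A(y),A(yT_0)$ are independent over $\mathbb R$. By parity, the first three vectors are real and the last two are imaginary.

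On $[-1,1]$ we have $\cos2\varphi>0$, and $\cos4\varphi/\cos2\varphi$ decreases strictly in $|y|$. This ratio has negative covariance with $y^2$ under the weight $\cos2\varphi/(1+h^2y^2)$. Hence $A(1)$ and $A(y^2)$ are independent. Also $A(y)\ne0$, since $y\sin2\varphi>0$ for $y\ne0$.

The three cosines are linearly independent analytic functions, and so are the three sines. We can therefore choose $y_0\in(\frac14,\frac12)$ at which $(\cos2k\varphi)_k$ lies outside the span of $A(1)$ and $A(y^2)$, and $(\mathrm i\sin2k\varphi)_k$ lies outside $\mathbb RA(y)$. Any nonzero $T_0$ supported close enough to $\pm y_0$ gives rank five.

The contribution of the anchors to the derivative is bounded, so the rank stays five for small $\theta$. Lemma A1, with $\Sigma\subset\Pi$, then provides eleven anchors for which the residual has no other zero. ∎

We fix this scene and let $\gamma_0$ be the constant from Lemma A2. Below, $\delta\le\frac14$ is so small that the closed $\delta$-neighborhood of the support of $T_0$ lies in $\{\frac14<|y|<\frac12\}$. Constants in $O(\cdot)$ depend only on the reference scene. Put
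$$t_0=(\delta^2/660)^2,\qquad C_0=1+\operatorname{Lip}(T_0).$$

**Interpolation weights.** For $n\ge2$, take the nodes $s_l=l/n$, $1\le l\le n$. Let $f_{ml}$ be the coefficient of $s^m$ in the $l$th Lagrange polynomial. These weights are rational. For every polynomial $p$ of degree below $n$, the sum $\sum_lf_{ml}\,p(s_l)$ is its $m$th coefficient. Moreover,
$$\sum_{m,l}|f_{ml}|\le\sum_{l=1}^n\frac{(2n)^{n-1}}{(l-1)!\,(n-l)!}=\frac{(4n)^{n-1}}{(n-1)!}\le11^n.\tag{A3}$$

**Lemma A6 (Prescribed shifts).** *There are functions $g_m$, $0\le m\le n/2$, supported in $[-\frac12,\frac12]$ and with Lipschitz constants $O(n^2)$, that have the following property. Let $p$ have degree at most $n/2$, coefficients $p_m$ and $\max_{[0,1]}|p|\le1$. Then the functions $v_l^p=n\sum_mp_mt_0^{-m}f_{ml}\,g_m$ satisfy*
$$\Big|\frac1n\sum_lv_l^p\big(\tau(1-ts_l)\big)-p(t/t_0)\,T_0(\tau)\Big|\le C_0\delta\qquad(\tau\in\mathbb R,\ 0\le t\le t_0).$$

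*Proof. Step 1. Smoothing.* Let $T$ be $T_0$ convolved $n$ times with the uniform distribution on $[-\delta/n,\delta/n]$. Then $T$ is even and supported in $\{\frac14<|y|<\frac12\}$, and $|T-T_0|\le\delta\operatorname{Lip}(T_0)$. The derivative of each uniform density has total variation $n/\delta$, so $|T^{(j)}|\le(n/\delta)^j$ for $j\le n$.

*Step 2. The functions.* Put $g_0=T$ and, for $m\ge1$,
$$g_m(y)=m\int_{|y|}^\infty\Big(1-\frac{|y|}a\Big)^{m-1}T(a)\,\frac{da}a .$$
These even functions have the stated supports and Lipschitz constants. They are smooth away from $0$, where differentiation gives
$$(-y)^mg_m^{(m)}(y)=m!\,T(y).\tag{A4}$$
Apply the Leibniz rule to $T(y)y^{-m}$ on $|y|\ge\frac14$. For $y\ne0$, it gives
$$|g_m^{(n)}(y)|\le(4n)^m(n/\delta+4n)^{n-m}\le(2n/\delta)^n .$$

*Step 3. Taylor expansion.* For every $\tau$, the function $s\mapsto g_m(\tau(1-ts))$ is smooth on $[0,1]$, and it vanishes if $|\tau|\ge1$. By (A4), its $m$th Taylor coefficient at $s=0$ is $t^mT(\tau)$. This also holds for $\tau=0$, where the function is constant and $T(0)=0$.

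The remainder after degree $n-1$ is at most $t_0^n(2n/\delta)^n/n!\le(2et_0/\delta)^n$. Using (A3) and $m\le n/2$, we obtain
$$\Big|t_0^{-m}\sum_lf_{ml}\,g_m(\tau(1-ts_l))-(t/t_0)^mT(\tau)\Big|\le\big(60\sqrt{t_0}/\delta\big)^n=(\delta/11)^n .$$
By (A3) again, $\sum_m|p_m|\le11^n$. Summing over $m$ and replacing $T$ by $T_0$ proves the lemma. ∎

**Finite images.** Let $n\ge1/\delta$ and $\Lambda\ge1$. Consider a list of columns $(s_l,v_l)_{l=1}^L$ in which each of the $n$ nodes occurs equally often. Each $v_l$ is $\Lambda$-Lipschitz and supported in $[-\frac12,\frac12]$.

Put $\epsilon=\delta/\Lambda^2$ and let $N\ge2L/(\delta\epsilon)$. Put $M=\lfloor(1-\theta)N/L\rfloor$, so that $1/M\le\delta\epsilon$. Let $y_1,\dots,y_M$ be the midpoints of $M$ equal cells of $[-1,1]$. The image $U^\pm$ consists of the $LM$ points
$$h\big(1+s_l,\ y_i\pm\epsilon v_l(y_i)\big)\tag{A5}$$
and $N-LM$ further points. These are shared as evenly as possible among the first images of the anchors, in the same way for both signs.

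**Lemma A7 (One second image, two poses).** *Let $\delta$ be small enough in terms of the reference scene and $\alpha$. Suppose that some $t\in[0,\delta]$ satisfies*
$$\Big|\frac1L\sum_lv_l(\tau(1-ts_l))-T_0(\tau)\Big|\le C_0\delta\qquad\text{for all }\tau.\tag{A6}$$
*Then there are $U'$ and $\xi^\pm$ such that both $(U^\pm,U',\xi^\pm)$ are $\gamma_0$-separated instances and $\operatorname{dist}(\xi^+,\xi^-)\ge\epsilon$.*

*Proof. Step 1. Poses.* Let $R_1$ be the rotation by $\psi$ about the second axis, where $\tan\psi=t/(h(1+t))$. It maps $(x,y,1)$ to $(x\cos\psi+\sin\psi,\ y,\ \cos\psi-x\sin\psi)$. The ray $Y$ of an image point $h(1+s,y)$ then has slope
$$\frac{Y_2}{Y_3}=\frac hc\,\tau,\qquad\tau=\frac y{1-ts},\qquad c=\cos\psi-h\sin\psi=1+O(\delta).$$

Let $R_2^\pm$ be the rotation by $\pm\epsilon$ about the third axis. The ray of $(x',y')$ then has slope $y'\cos\epsilon\pm x'\sin\epsilon$. For small $\delta$, the poses $\xi^\pm=(R_1,R_2^\pm)$ lie in $\mathcal P$. They share $R_1$, so the triangle inequality gives
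$$\operatorname{dist}(\xi^+,\xi^-)\ge\|R_2^+-R_2^-\|_F/\sqrt2=2\sin\epsilon\ge\epsilon .$$

*Step 2. Distribution of the slopes.* The map $y\mapsto y\pm\epsilon v_l(y)$ is increasing and is the identity outside $[-\frac12,\frac12]$. Its inverse is $y\mp\epsilon v_l(y)+O(\epsilon^2\Lambda^2)$, and $\epsilon^2\Lambda^2=\delta\epsilon$. By (A6), the empirical distribution function of $\tau$ over the points (A5) is
$$F^\pm(\tau)=F(\tau)\mp\tfrac\epsilon2T_0(\tau)+O(\delta\epsilon).\tag{A7}$$
Here $F(\tau)$ is the average over $l$ of the uniform distribution function of $[-1,1]$, evaluated at $\tau(1-ts_l)$. On $[-1,1]$ it is affine, with slope $\frac12+O(\delta)$.

*Step 3. Sorted slopes.* Let $\tau_j^\pm$ be the sorted values of $\tau$. Each column contributes at most one point to a tie, so $F^\pm(\tau_j^\pm)=j/(LM)+O(\delta\epsilon)$.

Points with $|\tau|>\frac34$ are not displaced. For their indices, $\tau_j^+=\tau_j^-$ and $T_0(\tau_j^+)=0$. For every other index both values lie in $[-\frac34,\frac34]$, and subtracting the two cases of (A7) gives
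$$\big(\tfrac12+O(\delta)\big)(\tau_j^+-\tau_j^-)=\tfrac\epsilon2\big(T_0(\tau_j^+)+T_0(\tau_j^-)\big)+O(\delta\epsilon).$$
Since $T_0$ is Lipschitz and $\epsilon\le\delta$, every index satisfies
$$\tau_j^+-\tau_j^-=2\epsilon\big(T_0(\tau_j^+)+O(\delta)\big).$$

*Step 4. The second image.* Define
$$u_j'=\frac hc\Big(\frac{\tau_j^+-\tau_j^-}{2\sin\epsilon},\ \frac{\tau_j^++\tau_j^-}{2\cos\epsilon}\Big)=h\big(T_0(\tau_j^+),\tau_j^+\big)+O(\delta).$$
For an anchor with first image $h(1+s,y)$, use the first expression with $\tau^+=\tau^-=y/(1-ts)$. This gives $h(0,y)+O(\delta)$. Let $U'$ consist of these $N$ points, which lie in $D$.

Under $R_2^\pm$, the ray of $u_j'$ has slope exactly $h\tau_j^\pm/c$. It therefore lies in the epipolar plane of the corresponding point of $U^\pm$, and the same holds for the anchors. The ratio $Y_1/Y_3$ is at least $h-O(\delta)$ for the first ray and at most $h/2+O(\delta)$ for the second. The rays thus meet in front of both cameras, and both triples are instances.

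*Step 5. Separation.* By construction and (A7), both $W_1(U^\pm,\mu)$ and $W_1(U',\mu')$ are $O(\delta)$, uniformly in $n$, $L$, $\Lambda$ and $N$. Lemmas A2 and A5 apply once $\delta$ is small. ∎

*Proof of Theorem 4.* Fix $\delta$ as in Lemma A7.

*Part (a).* Put $n=2d+\lceil1/\delta\rceil$. Let $\mathbb S$ be the set of real polynomials of degree at most $d$ with $\max_{[0,1]}|p|=1$. By (A3) and Lemma A6, the functions $v_l^p$ with $p\in\mathbb S$ have a common Lipschitz bound $\Lambda\le e^{Cd}$. After enlarging $C$, we have $\epsilon\ge e^{-Cd}$, and every $N\ge e^{Cd}$ satisfies $N\ge2n/(\delta\epsilon)$.

Let $U(p)$ be the image $U^+$ built from the columns $(s_l,v_l^p)_{l=1}^n$. It depends continuously on $p$ and does not involve $t$. Since $v_l^p$ is linear in $p$, the corresponding image $U^-$ is $U(-p)$.

The Borsuk–Ulam theorem states that a continuous map from the unit sphere of a $(d+1)$-dimensional normed space to $\mathbb R^d$ takes equal values at some antipodal pair [15]. Hence $\sigma(U(p))=\sigma(U(-p))$ for some $p\in\mathbb S$. Replacing $p$ by $-p$ if necessary, we choose $t\in[0,t_0]$ with $p(t/t_0)=1$. Lemma A6 gives (A6), and Lemma A7 gives the two instances.

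*Part (b).* Put $m=q+1$, $n=2m+\lceil1/\delta\rceil$ and $v=n\,11^nt_0^{-m}g_m$. Repeat every node the same number of times. Among the copies of $s_l$, give a fraction $(1+11^{-n}f_{ml})/2$ the displacement $v$, and give the rest $-v$. These fractions are rational and lie in $[0,1]$, so such a list exists.

The average in (A6) is then that of Lemma A6 for $p(s)=s^m$. So (A6) holds at $t=t_0$, with $\Lambda\le e^{Cq}$. For large $N$, Lemma A7 gives two $\gamma_0$-separated instances whose poses are at least $e^{-Cq}$ apart, after enlarging $C$.

It remains to compare their moments. Passing from $U^+$ to $U^-$ exchanges the two kinds of columns. The sum of a monomial $x^ay^b$ over the image therefore changes by a multiple of $\sum_lf_{ml}(1+s_l)^a$. For $a\le q$, this is the coefficient of $s^{q+1}$ in $(1+s)^a$, which is zero. ∎
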